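# Class constrained bin covering with known optimum or advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In class constrained bin covering, unit sized colored items arrive online, and a bin is covered once it holds at least $B$ items of at least $k$ distinct colors. Epstein, Imreh and Levin proved that every online algorithm has competitive ratio $\Omega(\log k)$. We determine how far the asymptotic ratio can be lowered, for large $k$, by information given in advance. The answer is governed by the constant
$$\rho=\min_{x>0}\frac{x}{3\Pr[\mathrm{Poisson}(x)\ge 3]}=1.7164\ldots$$
An algorithm that knows the optimal value, and even the multiset of the color class sizes, has ratio at least $\rho-O(1/\sqrt k)$, also if it is randomized. The optimal value alone suffices for a deterministic ratio of at most $\rho$, for all $B\ge k$. The lower bound $\rho-o(1)$ persists with any $o(k)$ bits of advice. In contrast, for fixed $\varepsilon>0$, ratio $\rho+\varepsilon$ is attained with $\log_2\log_2 k+O(1)$ bits, and ratio $1+\varepsilon$ with $O(k)$ bits. The first amount is optimal up to an additive constant, and the second up to a constant factor when $1+\varepsilon<\rho$.

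## 1 Introduction

Suppose that a provider receives units of satellite bandwidth over time, and must commit each unit to a client at once. A client is served after collecting $B$ units that come from at least $k$ satellites. This is the online form of the application described by Epstein, Imreh and Levin [7]. Now give the provider a perfect forecast of the number of clients that could be served. The forecast may even list the final capacities of the satellites, as long as it does not say which satellite has which capacity. We show that the fraction of these clients that the provider can guarantee to serve tends to $0.5825\ldots$ as $k$ grows.

Formally, the class constrained bin covering problem (CCBC) has integer parameters $B\ge k\ge2$. The input is a sequence of unit sized items, each with a color. A bin is *covered* if it has at least $B$ items and at least $k$ distinct colors. An online algorithm assigns each item to a bin irrevocably on arrival, and its profit is the number of covered bins. To *discard* an item means to put it in a bin that we do not count.

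We write OPT for the optimal offline profit and $\mathcal A$ for the (expected) profit of an algorithm $\mathcal A$. As in [7], competitive ratios are asymptotic. The ratio of $\mathcal A$ is the infimum of the numbers $R$ for which $\mathrm{OPT}\le R\cdot\mathcal A+c$ on all inputs, where $c$ may depend on $R$, $k$ and $B$ but not on the input.

We consider two kinds of information. In the *known optimum* model, the algorithm is told OPT before the first item arrives. An algorithm with *$b$ bits of advice* receives, before the first item, a string of $b$ bits chosen by an oracle that knows the input. Our advice lengths never depend on the length of the input. Throughout, $\log$ is the binary logarithm and $H_j=1+\frac12+\dots+\frac1j$.

**Related work.** CCBC was introduced in [7]. That paper solves the offline problem, gives an $O(k)$-competitive algorithm, and proves a lower bound of $\Omega(\log k)$ for every $B$, which tends to $1+H_{k-1}$ as $B$ grows. Its adversary hides the magnitude of OPT, so the argument does not apply when OPT is known. Fischer and Röglin [9] (see also [8]) analyze the problem for random items and random arrival orders. We know of no earlier bounds for CCBC with known optimum or advice.

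For bin covering with arbitrary sizes and no colors, advice was first studied by Boyar, Favrholdt, Kamali and Larsen [4]. For inputs of length $n$, they show that $o(\log\log n)$ bits do not improve the ratio 2, that $O(\log\log n)$ bits give $15/8$, and that a ratio below $16/15$ requires $\Omega(n)$ bits. Berg and Kamali [3] show that exact frequencies of a finite set of sizes allow a ratio arbitrarily close to 1.

We use several existing ideas. The division of the input into items that supply colors and items that supply size comes from the algorithm Color&Size of [7]. Our main lower bound compares sampling with and without replacement, as in the finite de Finetti theorem of Diaconis and Freedman [5]. Extending randomized lower bounds to algorithms with advice is a general theme developed by Mikkelsen [13]. Covering unboundedly many guesses of OPT by boundedly many parallel solutions appears in the scheduling work of Albers and Hellwig [1]. Finally, $3\rho=5.149\ldots$ is the average degree at which a 4-core appears in a random graph [14]. The same Poisson optimization defines both numbers, but we use no results on random graphs.

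**Paper outline.** Section 2 establishes the properties of $\rho$ that we need.

Section 3 treats known optimum and contains our main result, Theorem 1. For $B\ge k\ge4$, it gives a lower bound of $\rho-13/\sqrt k$ for randomized algorithms that know OPT and the multiset of the class sizes. With $b\ge1$ further bits of advice, the bound is $\rho-18(b/k)^{1/3}$. We then give algorithms of ratio at most $\rho$ that know only OPT. Thus the optimal ratio with known optimum tends to $\rho$ as $k\to\infty$, uniformly in $B$, for both deterministic and randomized algorithms.

Section 4 treats advice when OPT is not given. For $0<\varepsilon\le\frac12$, our bounds are as follows. They hold for all $B\ge k\ge4$, and the algorithms are deterministic.

| Bits of advice | Optimal competitive ratio |
|---|---|
| $b\ge0$ | at least $H_{k-1}/2^b$ |
| $\log\log k+O(\log\frac1\varepsilon)$ | at most $\rho+\varepsilon$ |
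| $b\ge1$ | at least $\rho-18(b/k)^{1/3}$ |
| $O(k/\varepsilon^8)$ | at most $1+\varepsilon$ |

In particular, the optimal ratio tends to the same constant $\rho$ over the whole range from $\log\log k+\omega(1)$ bits to $o(k)$ bits. Along the way, we slightly raise the lower bound of [7] for algorithms with no information (Theorem 4). The additive constants of our deterministic algorithms are independent of $B$, but exponential in a polynomial of $k$ and $1/\varepsilon$. Section 5 lists open questions.

## 2 The constant $\rho$

Let $P_j(x)$ be the probability that a Poisson variable of mean $x$ is at least $j$. In particular, $P_j(x)=1$ for $j\le0$.

The function $x/(3P_3(x))$ tends to infinity at both ends of $(0,\infty)$. Since $P_3'(x)=x^2e^{-x}/2$, its stationary points satisfy
$$\frac{e^x-1-x-x^2/2}{x^3}=\frac12 .$$
The left side is strictly increasing, as its power series shows. It is below $\frac12$ at $3.38$ and above $\frac12$ at $3.39$. So the minimizer is unique, and we denote it by $3\lambda$. We have $1.125<\lambda<1.13$, and
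$$P_3(x)\le\frac{x}{3\rho}\quad\text{for all }x\ge0,\qquad\qquad P_3(3\lambda)=\frac\lambda\rho. \tag{1}$$

The next lemma explains the role of the number three. It is the reason that our upper and lower bounds meet.

**Lemma 1** *For every integer $j\ge1$ we have $P_j(\lambda j)\ge\lambda/\rho$.*

**Proof** Let $g(j)=P_j(\lambda j)$ and $p_j(x)=e^{-x}x^j/j!$. Since $P_{j+1}'=p_j=P_j-P_{j+1}$,
$$g(j+1)-g(j)=\int_{\lambda j}^{\lambda(j+1)}p_j(x)\,dx-p_j(\lambda j)=p_j(\lambda j)\,\bigl(J_j(\lambda)-1\bigr),$$
where
$$J_j(z)=\int_0^1 ze^{-zu}\Bigl(1+\frac uj\Bigr)^j du .$$
The integrand increases with $j$. It therefore suffices to show $J_2(\lambda)<1<J_3(\lambda)$, since then $g$ decreases until $j=3$ and increases afterwards. Integration by parts gives
$$J_2(\tfrac98)=\frac{740-1289e^{-9/8}}{324}<0.993,\qquad J_3(\tfrac98)=\frac{16873-31552e^{-9/8}}{6561}>1.010 .$$
As $0<\lambda-\frac98<0.005$, replacing $\frac98$ by $\lambda$ multiplies the integrand by a factor in $[0.995,1.005]$. Both required inequalities follow. □

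We use the following inequality of Hoeffding [10]. If $X$ is a sum of $n$ independent Bernoulli variables, $\mathbb EX=\mu$, and $s$ is an integer with $0\le s\le\mu-1$, then $\Pr[X\le s]\le\Pr[\mathrm{Bin}(n,\mu/n)\le s]$.

**Lemma 2** *Let $X$ be a finite sum of independent Bernoulli variables, and let $j\ge1$ be an integer. If $\mathbb EX\ge\mu\ge j$, then $\Pr[X\ge j]\ge P_j(\mu)$.*

**Proof** Add identically zero summands, apply Hoeffding's inequality with $s=j-1$, and let the number of summands tend to infinity. This gives $\Pr[X\ge j]\ge P_j(\mathbb EX)\ge P_j(\mu)$. □

## 3 The problem with known optimum

### 3.1 Lower bound

The adversary presents many colors in equal small amounts, and later makes some of these same colors abundant. The algorithm must combine items before it learns which colors will remain scarce.

For a small example, take $B=k=3$. Present $2N$ items of each of six colors, and then $3N$ more items of one of them, chosen uniformly at random. The optimum is always $5N$. A covered bin needs two of the five other colors. A bin that received two colors in the first phase meets this condition with probability $2/3$, and a bin with more colors uses at least three items. The expected profit is thus at most $12N/3=4N$.

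The general construction makes a covered bin need three scarce colors, and makes the number of scarce colors in a bin approximately Poisson. We use two standard facts.

* The total variation distance between $\mathrm{Bin}(r,p)$ and the Poisson distribution of mean $rp$ is at most $p$ [2].
* If $Z$ is a function of $r$ independent variables, and changing one variable changes $Z$ by at most $d$, then $\mathbb Ee^{\theta(Z-\mathbb EZ)}\le e^{\theta^2rd^2/8}$ for all real $\theta$ [11].

**Theorem 1** *Let $B\ge k\ge4$. Consider a deterministic or randomized online algorithm that is told OPT and the multiset of the sizes of the color classes. Its competitive ratio is at least $\rho-13/\sqrt k$. If it also receives $b\ge1$ bits of advice, its competitive ratio is at least $\rho-18(b/k)^{1/3}$.*

**Proof** We treat both statements together, taking $b=0$ in the first. Let $r\ge3$ be an integer to be chosen later, let $N$ be a large integer, and put
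$$q=k-3+r,\qquad m=rN .$$
For each set $L\subseteq\{1,\dots,q\}$ of $r$ colors, define an input $I_L$ with two phases. The first phase does not depend on $L$, and has $3N$ items of each of the $q$ colors. The second phase brings each of the $k-3$ colors outside $L$ up to $m$ items, and then adds $(B-k)m$ further items of one of these colors.

The input has $Bm$ items, so $\mathrm{OPT}\le m$. To cover $m$ bins, deal the $3m$ items with colors in $L$ cyclically, one color after another. Since $3N\le m$, every bin gets three distinct colors. Then give every bin one item of each other color, and $B-k$ of the remaining items. Hence $\mathrm{OPT}=m$. The multiset of the class sizes is also independent of $L$.

Fix the random bits of the algorithm. Its packing of the first phase now depends only on the advice string $\alpha$. Let $S_{\alpha,1},S_{\alpha,2},\dots$ be the color sets of the nonempty bins at the end of this phase. Every color belongs to at most $3N$ of them. For any set $T$ of colors, let
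$$Z_\alpha(T)=\bigl|\{i:|S_{\alpha,i}\cap T|\ge3\}\bigr| .$$
The function $Z_\alpha$ is monotone, and adding one color to $T$ increases it by at most $3N$. A covered bin of $I_L$ has at least three colors of $L$, and these colors occur only in the first phase. So the profit on $I_L$ is at most $\max_\alpha Z_\alpha(L)$.

Draw $r$ colors independently and uniformly, with replacement, and let $T$ be the set of colors drawn. Obtain $L$ by extending $T$ to $r$ colors according to any fixed rule. The expected number of added colors is at most the expected number of equal pairs of draws, which is $\binom r2/q$. As $q\ge k$,
$$\mathbb E\max_\alpha Z_\alpha(L)\le\mathbb E\max_\alpha Z_\alpha(T)+\frac{3(r-1)}{2k}\,m. \tag{2}$$

Fix $\alpha$ and put $x_i=r|S_{\alpha,i}|/q$. Then $\sum_ix_i\le 3Nr=3m$. The number of draws that fall in $S_{\alpha,i}$ has distribution $\mathrm{Bin}(r,x_i/r)$, and it is at least $|S_{\alpha,i}\cap T|$. By the first fact and (1),
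$$\mathbb EZ_\alpha(T)\le\sum_i\Bigl(P_3(x_i)+\frac{x_i}r\Bigr)\le\Bigl(\frac1\rho+\frac3r\Bigr)m. \tag{3}$$

Next we bound the gain from choosing $\alpha$ after $T$ is known. If $T_0$ is the set formed by all draws but one, then $Z_\alpha(T)$ lies in $[Z_\alpha(T_0),Z_\alpha(T_0)+3N]$ whatever the remaining draw is. So the second fact applies with $d=3N$. By Jensen's inequality, for every $\theta>0$,
$$\mathbb E\max_\alpha\bigl(Z_\alpha(T)-\mathbb EZ_\alpha(T)\bigr)\le\frac1\theta\ln\sum_\alpha\mathbb Ee^{\theta(Z_\alpha(T)-\mathbb EZ_\alpha(T))}\le\frac{b\ln2}\theta+\frac{9\theta rN^2}8 .$$
The infimum over $\theta$ is $3N\sqrt{rb\ln2/2}\le2m\sqrt{b/r}$.

Combine this with (2) and (3), and average over the random bits. On some input $I_L$ the expected profit is at most $(1/\rho+\eta)m$, where
$$\eta=\frac3r+\frac{3(r-1)}{2k}+2\sqrt{\frac br}.$$
Since $N$ is arbitrarily large and $\rho^2<3$, the competitive ratio is at least $\rho/(1+\rho\eta)\ge\rho-3\eta$.

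For $b=0$, take $r=\lceil\sqrt{2k}\,\rceil$, which gives $\eta\le3\sqrt{2/k}$. For $b\ge1$, take $r=\lceil(k^2b)^{1/3}\rceil$. Each of the three terms of $\eta$ is then at most $2(b/k)^{1/3}$. Both choices satisfy $r\ge3$, and the theorem follows. □

### 3.2 Algorithm Shuffle

Call a sequence of items *$m$-balanced* if it has exactly $km$ items, at most $m$ of any one color. We first reduce the problem to such sequences, using two filters.

The *color filter of scale $m$* accepts an offered item if it has so far accepted fewer than $km$ items in total, and fewer than $m$ of that color. The *size filter of scale $m$* accepts the first $(B-k)m$ items offered to it. We call $km$ and $(B-k)m$ the *quotas* of the filters.

**Claim 1** *If the items offered to the color filter of scale $m$ can cover $m$ bins, then the accepted items form an $m$-balanced sequence.*

**Proof** If $n_c$ items of color $c$ are offered, the filter accepts $\min\{km,\sum_c\min\{n_c,m\}\}$ items. Choosing $k$ items of distinct colors from each of $m$ covered bins shows that the sum is at least $km$. □

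Given $m=\mathrm{OPT}$, open $m$ bins. Offer each item to the color filter and, if it is rejected, to the size filter. Discard items rejected by both. The input has at least $Bm$ items, so both quotas are met. Use the items of the size filter to give every bin $B-k$ items. A bin is then covered whenever it receives $k$ distinct colors from the color filter. It remains to pack an $m$-balanced sequence online into at most $m$ bins, so that many of them receive $k$ colors.

Algorithm Shuffle does this using $\ell=\lfloor m/\lambda\rfloor$ of the bins. For each new color it draws an independent, uniformly random ordering of these bins. The first $\ell$ items of the color go to the bins in that order, and any further ones are discarded.

Assume $\ell\ge1$, and let $n_c$ be the number of items of color $c$ in the balanced sequence. A fixed bin receives color $c$ with probability $\min\{1,n_c/\ell\}$, independently for different colors. Let $a$ be the number of colors with $n_c\ge\ell$, and let $j=k-a$. If $j\le0$, the bin surely receives $k$ colors. Otherwise the remaining colors have at least $km-am=jm$ items, so the expected number of them in the bin is at least $jm/\ell\ge\lambda j$. By Lemmas 2 and 1, the bin receives at least $j$ of them with probability at least $\lambda/\rho$.

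The expected profit is therefore at least $\ell\lambda/\rho\ge m/\rho-1$. This bound is trivial if $\ell=0$, so we have proved the following.

**Theorem 2** *For all $B\ge k$, there is a randomized online algorithm that, given OPT, has expected profit at least $\mathrm{OPT}/\rho-1$.*

### 3.3 Algorithm Grid

To remove the randomness, we arrange the bins in a grid and let different colors use different coordinates. The number of colors is unbounded, so a color gets a coordinate only after it has appeared often enough.

Let $t\ge8$ be an integer, and put
$$\delta=\frac1{2kt^5},\qquad Q=\frac{2k}\delta,\qquad U=tQ,\qquad D=tU^Q .$$
Algorithm Grid packs an $m$-balanced sequence into $\ell$ bins, where $\ell$ is a multiple of $D$ and $m/2\le\ell\le m$. The sequence then has at most $2k\ell$ items.

Let $h=\delta\ell$, which is an integer. The first $h$ items of each color are *early*, the next $\ell$ are *late*, and any others are discarded. At most $2k\ell/h=Q$ colors have late items.

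Label the bins by vectors $(u_0,u_1,\dots,u_Q)\in\mathbb Z_t\times\mathbb Z_U^Q$, using every label equally often. For $i\ge1$, a *slab* of coordinate $i$ is the set of $\ell/U$ bins with a given value of $u_i$.

Early items are packed in rounds. In round $s=1,2,\dots$, each of the $\ell/t$ bins with $u_0\equiv s\pmod t$ receives one early item. An arriving early item goes to a bin that is still waiting in the current round. If possible, we choose a bin with no early item of the same color.

When the first late item of a color arrives, the color is given an unused coordinate $i\ge1$. All its early items have already been packed. Let $e_v$ be the number of them in the slab $u_i=v$. Choose $v_0$ so that, with indices modulo $U$,
$$e_{v_0+1}+\dots+e_{v_0+s}\le\frac{sh}U\qquad\text{for }s=1,\dots,U. \tag{4}$$
This is possible by the usual cyclic shift argument (compare [6]): the partial sums of $e_v-h/U$ are periodic, and we take $v_0$ where they are largest. The late items of the color fill the slabs $v_0+1,v_0+2,\dots$ in this order, one item per bin.

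Call a color *heavy* if it has at least $\ell+h$ items in the sequence, and *light* otherwise. Let $a$ be the number of heavy colors, let $j=k-a$, and let $\mu\ell$ be the number of items of light colors. Since the sequence is balanced,
$$\mu\ell\ge jm. \tag{5}$$

**Lemma 3** *Algorithm Grid gives at least $k$ colors to at least $(P_j(\mu)-3/t)\ell$ bins.*

**Proof** Consider the final packing. We call a bin *bad* in the following three cases.

First, it belongs to a round or a slab that was started but not finished. There are at most $\ell/t+Q\ell/U=2\ell/t$ such bins.

Second, it has two early items of one color. An early item repeats a color in this way only when fewer than $h$ bins are waiting in its round. This happens at most $h$ times per round, and at most $2kt$ rounds are started. So there are at most $2kth=\ell/t^4$ such bins.

Third, it has an early item of some color and lies in a finished slab of that color. If a color has $s$ finished slabs, it has at least $s\ell/U$ late items, and by (4) it accounts for at most $\delta s\ell/U$ such bins. Summing over the colors gives at most $2k\delta\ell=\ell/t^5$ bins.

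Altogether, at most $3\ell/t$ bins are bad. Now pick a bin uniformly at random. Let $Y_0$ be the number of started rounds that contain it. For each used coordinate $i\ge1$, let $Y_i$ indicate that the bin lies in a started slab of coordinate $i$. If the bin is not bad, it has exactly $\sum_{i\ge0}Y_i$ distinct colors.

The input is fixed, so $Y_i$ is a function of $u_i$ alone. These variables are therefore independent. The variable $Y_0$ takes at most two consecutive values, so it is a nonnegative integer constant plus a Bernoulli variable. Each heavy color has $Y_i=1$.

Let $X$ be the sum of $Y_0$ and the variables $Y_i$ of the light colors. Then $X$ is a sum of independent Bernoulli variables, some possibly constant. No item of a light color is discarded, so $\mathbb EX\ge\mu$, and $\mu\ge j$ by (5). For $j\ge1$, Lemma 2 gives $\Pr[a+X\ge k]\ge P_j(\mu)$, and for $j\le0$ this is trivial. Removing the bad bins completes the proof. □

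**Corollary 1** *For every $m$ and every $t\ge8$, a deterministic online procedure packs any $m$-balanced sequence into at most $m$ bins, of which at least $(1/\rho-3/t)m-3D$ receive $k$ colors.*

**Proof** We may assume $m\ge3D$. Run Grid with $\ell$ equal to the largest multiple of $D$ not exceeding $m/\lambda$. Then $\ell\ge m/\lambda-D\ge m/2$. By (5) and Lemma 1, $P_j(\mu)\ge\lambda/\rho$. Lemma 3 now gives the bound. □

Given $m=\mathrm{OPT}$, use the filters of Section 3.2 and this procedure, with the largest $t\ge8$ for which $D\le\sqrt m$. If there is no such $t$, pack arbitrarily. For fixed $k$ we have $t\to\infty$ as $m\to\infty$, so the profit is at least $m/\rho-o(m)$. Together with Theorem 1, this proves the following.

**Theorem 3** *For all $B\ge k$, there is a deterministic online algorithm that, given OPT, has competitive ratio at most $\rho$. As $k\to\infty$, the optimal deterministic and randomized ratios with known optimum both tend to $\rho$, uniformly in $B\ge k$.*

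## 4 The problem with advice

From now on the algorithm is not told OPT.

### 4.1 Lower bound for short advice

Making an old color abundant also strengthens the harmonic lower bound of [7]. The following theorem is proved in the Appendix.

**Theorem 4** *For $B\ge k\ge2$, every deterministic or randomized online algorithm without advice has competitive ratio at least*
$$H_{k-1}+1-\frac kB+\max\Bigl\{\frac1B,\ \frac{k-2}{(k-1)^2}\Bigr\}.$$

For $B=k$ this is $H_k$, in place of $H_{k-1}$ in [7]. For $k\ge3$, its limit as $B\to\infty$ is strictly larger than $1+H_{k-1}$.

An algorithm can guess $b$ bits of advice uniformly at random, losing a factor of at most $2^b$ in expected profit. This gives the next corollary, which parallels the harmonic counting argument of [4].

**Corollary 2** *Every algorithm with $b$ bits of advice has competitive ratio at least $H_{k-1}/2^b$. In particular, ratio $R$ requires at least $\log\ln k-\log R$ bits.*

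### 4.2 Algorithm Scales

We next show that about $\log\log k$ bits can replace the value of OPT, however large OPT and $B$ are. Each advice string names a set of guesses for OPT that are far enough apart to be pursued simultaneously.

**Lemma 4** *Let $\gamma>0$, $c$ and $b'$ be independent of $m$. Suppose that for every $m$, a deterministic online procedure with $b'$ bits of advice packs any $m$-balanced sequence into at most $m$ bins, of which at least $\gamma m-c$ receive $k$ colors. Then for all $B\ge k$ and $0<\varepsilon\le\frac12$, there is a deterministic algorithm for CCBC with $b'+\log\log k+O(\log\frac1\varepsilon)$ bits of advice and competitive ratio at most $(1+\varepsilon)(1+2\varepsilon)/\gamma$.*

**Proof** Define the *scales* $m_0=\lceil1/\varepsilon\rceil$ and $m_{i+1}=\lceil(1+\varepsilon)m_i\rceil\le(1+2\varepsilon)m_i$. The color filter of scale $m$ is given the *key* $km$, and its size filter is given the key $Bm$. The quota of a filter is at most its key.

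Let $K=4k/\varepsilon$. Two distinct scales *conflict* if the ratio between a key of one and a key of the other lies in $[1/K,K]$. A scale that conflicts with $m$ lies in $[zm/K,\,zmK]$ for some $z\in\{1,B/k,k/B\}$. So there are at most
$$3\Bigl(1+\frac{2\ln K}{\ln(1+\varepsilon)}\Bigr)$$
such scales. Processing the scales greedily in increasing order, we partition them into $O(\varepsilon^{-1}\log(k/\varepsilon))$ groups with no conflict inside a group. A group can be named with $\log\log k+O(\log\frac1\varepsilon)$ bits.

The advice names a group and gives $b'$ further bits. The algorithm lists the filters of all scales in the group by increasing key, putting the color filter first in case of a tie. It offers each item to the filters in this order until one accepts it, and discards the item if none does. An unused color filter accepts any item, so this takes finitely many steps.

Each scale $m$ in the group has its own $m$ bins. Its size filter supplies up to $B-k$ items to each of them. The items of its color filter are packed by the given procedure, using the $b'$ bits. If these bits are unsuitable for a scale and the procedure has no legal move, the item is discarded.

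We may assume $\mathrm{OPT}\ge(1+\varepsilon)m_0$, as smaller values are absorbed by the additive constant. Let $m$ be the largest scale with $(1+\varepsilon)m\le\mathrm{OPT}$. The oracle names its group. We show that both filters of scale $m$ meet their quotas.

Consider one of them, with key $\kappa$. All preceding filters of other scales have keys below $\kappa/K$. Within the group, the keys of successive color filters grow by a factor of at least 2, and the same holds for size filters. Hence these preceding filters accept at most $4\kappa/K=\varepsilon\kappa/k$ items in total.

For the color filter, this is at most $\varepsilon m$ items. So at least $m$ covered bins of an optimal solution are offered to it in full, and by Claim 1 it accepts an $m$-balanced sequence. The size filter is offered at least
$$(1+\varepsilon)Bm-km-\varepsilon Bm=(B-k)m$$
items, so it meets its quota too.

The balanced sequence is determined by the input and the group, so the oracle can choose the other $b'$ bits to suit it. The profit is at least $\gamma m-c$. Finally, $\mathrm{OPT}<(1+\varepsilon)(1+2\varepsilon)m$ by the choice of $m$. □

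Apply Lemma 4 to Corollary 1, with $b'=0$ and $t=\Theta(1/\varepsilon)$, and rescale $\varepsilon$ by a constant. We obtain the following.

**Theorem 5** *For all $B\ge k$ and $0<\varepsilon\le\frac12$, there is a deterministic algorithm with $\log\log k+O(\log\frac1\varepsilon)$ bits of advice and competitive ratio at most $\rho+\varepsilon$.*

### 4.3 Algorithm Slots

By Theorem 1, any fixed ratio below $\rho$ requires $\Omega(k)$ bits. We show that this order is correct. Grid is nearly optimal when there are many light items per bin. When there are few, only $O(k)$ colors have late items (for fixed $t$), and the advice can describe these colors.

**Lemma 5** *For every $m$ and every $t\ge8$, a deterministic online procedure with $O(kt^8)$ bits of advice packs any $m$-balanced sequence into at most $m$ bins, of which at least $(1-6/t)m-4D$ receive $k$ colors.*

**Proof** We may assume $m\ge4D$. Let $\ell$ be the largest multiple of $D$ not exceeding $(1-2/t)m$. Then $\ell\ge m/2$. We use the notation of Section 3.3 for this $\ell$, and write $n_c$ for the number of items of color $c$. It suffices to give $k$ colors to $(1-4/t)\ell$ bins. One bit of advice distinguishes two cases.

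*Case 1: $j\le0$ or $\mu\ge t^3$.* Run Grid. If $j\ge1$, then $j\le(1-2/t)\mu$ by (5), and Chebyshev's inequality gives $1-P_j(\mu)\le t^2/(4\mu)\le1/t$. If $j\le0$, then $P_j(\mu)=1$. Lemma 3 gives the required bound.

*Case 2: $1\le j\le\mu<t^3$.* Call a light color *medium* if $n_c\ge\ell/t$, and *small* otherwise. There are at most $t^4$ medium colors. All heavy and medium colors have late items, and at most $k+t^3/\delta=O(kt^8)$ colors have late items.

The advice gives $j$ and lists the types of these colors (heavy, medium or small), in the order of their first late items. For each medium color it also gives the integer
$$w_c=\lfloor t^2(n_c-h)/\ell\rfloor<t^2 .$$
This takes $O(kt^8)$ bits in total.

Create $j\ell$ *slots*, numbered from 0, where slot $s$ belongs to bin $s\bmod\ell$. Following the wrap-around rule [12], reserve consecutive disjoint intervals of $w_c\ell/t^2$ slots for the medium entries of the list, truncating if the slots run out. No interval has two slots in one bin. Since $h\le\ell/t^2$ and $n_c\ge\ell/t$,
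$$\Bigl(1-\frac2t\Bigr)n_c\le\frac{w_c\ell}{t^2}\le n_c-h. \tag{6}$$

The items are packed as follows.

1. The late items of a heavy color go one to each bin, and occupy no slots.
2. The late items of a medium color fill its reserved slots, and any surplus is discarded. By (6), all reserved slots are eventually filled.
3. All early items, and the late items of small colors, are *pool items*. A pool item takes an empty unreserved slot in a bin that has no pool item of its color. If there is no such slot, it is discarded.

We claim that at the end, at most $\ell/t$ bins have an empty slot. Suppose first that some pool item is discarded. At that moment, every bin with an empty unreserved slot holds a pool item of the same color. A color has at most $\ell/t$ pool items, so the claim holds.

Suppose next that no pool item is discarded. If the reservations were truncated, then all slots are reserved, and hence filled. Otherwise, by (6) and (5), the number of filled slots is at least $(1-2/t)\mu\ell\ge(1-2/t)jm\ge j\ell$. The claim follows again.

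At most $(k+t^4)h\le\ell/t$ bins contain an early item of a heavy or medium color. Any other bin with no empty slot has $j$ distinct light colors in its slots, as well as all $k-j$ heavy colors. Thus at least $(1-2/t)\ell$ bins receive $k$ colors. □

Lemmas 4 and 5, with $t=\Theta(1/\varepsilon)$, give the first part of our last theorem. The second part combines Theorems 1 and 5.

**Theorem 6** *For all $B\ge k$ and $0<\varepsilon\le\frac12$, there is a deterministic algorithm with $O(k/\varepsilon^8)$ bits of advice and competitive ratio at most $1+\varepsilon$. On the other hand, if $b(k)=o(k)$ and $b(k)-\log\log k\to\infty$, then the optimal ratio with $b(k)$ bits tends to $\rho$ as $k\to\infty$. This holds uniformly in $B\ge k$, for deterministic and for randomized algorithms.*

## 5 Concluding remarks

Our bounds for known optimum meet in the limit of large $k$. We have not determined the optimal ratio for a fixed $k$, nor whether the error term $O(1/\sqrt k)$ has the right order. It would also be interesting to find the limiting ratio with $\beta k$ bits of advice, as a function of $\beta$. By Theorems 1 and 6, it moves from $\rho$ to 1 as $\beta$ goes from 0 to infinity.

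The additive constant of Grid is very large, while Shuffle loses only one bin. We do not know whether a deterministic algorithm can approach $\rho$ with a small additive constant. Items of arbitrary sizes are another natural direction.

## A Proof of Theorem 4

We follow the counting scheme of [7, Theorem 4], with one more color in the first phase and an additional kind of continuation.

Let $N$ be a large multiple of $B!$. The first phase has $N$ items of each of $k$ colors. At its end, let $F_j$ be the expected number of bins with at least $j$ colors, and let $Y$ be the expected number of covered bins. Suppose that $\mathrm{OPT}\le R\cdot\mathcal A+c$ on all inputs, and put $f_j=RF_j/(kN)$ and $y=RY/(kN)$.

Every bin has at least as many items as colors, and a covered bin has at least $B-k$ more. Counting the $kN$ items gives
$$R\ge f_1+\dots+f_k+(B-k)y. \tag{7}$$

We consider three kinds of continuation. The resulting inequalities hold up to additive errors that vanish as $N\to\infty$, which we omit.

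First, the input may stop. Dealing the items cyclically, one color after another, covers $kN/B$ bins. Hence $f_k\ge y\ge1/B$.

Second, for $1\le j\le k-1$, the input may continue with $kNB$ items of each of $k-j$ new colors. Dealing the old items cyclically gives $j$ distinct colors to each of $kN/j$ bins, and the new items complete these bins. The algorithm can cover only bins that already have $j$ colors. Hence $f_j\ge1/j$.

Third, the input may continue with $NB$ items of one old color, so that $\mathrm{OPT}\ge N$. The algorithm can cover only bins that already have all the other $k-1$ colors. Sum over the $k$ choices of the color. A bin with $k$ colors is counted $k$ times, and a bin with exactly $k-1$ colors is counted once. Hence $(k-1)f_k+f_{k-1}\ge1$, and therefore
$$f_{k-1}+f_k=\frac{(k-1)f_k+f_{k-1}}{k-1}+\frac{k-2}{k-1}f_{k-1}\ge\frac1{k-1}+\frac{k-2}{(k-1)^2}.$$

The first two kinds of continuation also give $f_{k-1}+f_k\ge\frac1{k-1}+\frac1B$. Substitute the larger of these two bounds into (7), together with $f_j\ge1/j$ for $j\le k-2$ and $y\ge1/B$. This gives the stated bound on $R$. □
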